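# Measuring Mixedness: Copies, Linear Sketches, and Classical Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the Rényi entropy of integral order $\alpha>1$ of a $d$-dimensional state to constant accuracy takes $\Theta(d^{2-2/\alpha})$ copies. This is also the number of linear measurements needed to estimate the Schatten $2\alpha$-norm of a $d\times d$ matrix. It is also the square of the classical sample complexity. We ask whether these are coincidences.

We show that they are not, for every property of the spectrum that is *stable* under small relative changes of the Ky Fan norms. This class contains the von Neumann entropy, the Rényi entropies of order above one, and the logarithm of every unitarily invariant norm. For such a property, three quantities agree: the copy complexity, the linear sketching dimension given a purification, and the square of the classical sample complexity. The agreement is up to a small change in accuracy, and up to factors polynomial in $\log d$ and the inverse stability radius. All three are given by one formula, which involves only the integral power sums of two spectra.

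As an application, for each fixed real $\alpha>1$ and all $n\le d^2$, we determine the optimal error for estimating $S_\alpha$ from $n$ copies, up to an additive $O_\alpha(\log\log d)$.

## 1 Introduction

We consider the cost of estimating a function of the eigenvalues of an unknown state $\rho$ in $d$ dimensions. The standard examples are the von Neumann and Rényi entropies,
$$S(\rho)=-\operatorname{tr}\rho\log\rho,\qquad S_\alpha(\rho)=\frac{1}{1-\alpha}\log\operatorname{tr}\rho^\alpha .$$
If $\rho=AA^*$, then $A$ is the amplitude matrix of a bipartite pure state, and these entropies measure its entanglement.

Acharya, Issa, Shende and Wagner [AISW17] proved that for integral $\alpha>1$ and constant accuracy, the copy complexity of $S_\alpha$ is $\Theta(d^{2-2/\alpha})$. For non-integral $\alpha>1$, their algorithm uses $O(d^2)$ copies.

The same pattern appears in the theory of data streams. For even $p$, estimating the Schatten $p$-norm of $A$ takes $\Theta(d^{2-4/p})$ linear measurements [LNW14, LW16]. For other $p$ it takes $d^{2-o(1)}$ [Yan26]. The exponents match when $p=2\alpha$.

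The two resources have little in common. A linear measurement returns an exact complex number, but must be chosen in advance. Copies return random outcomes, but can be measured jointly. We ask whether they nevertheless have the same power to measure mixedness.

### 1.1 A Second Quantum-Free Formulation

In [AISW17], the quantum problem is reformulated as estimation from the Robinson–Schensted–Knuth shape of a random word. We compare it with two other classical problems. Let $f$ be a real function of the spectrum.

**Estimation from a linear sketch.** A nonzero matrix $A\in\mathbb C^{d\times d}$ is unknown. We choose a random linear map $\mathbb C^{d\times d}\to\mathbb C^n$, observe its value at $A$, and estimate $f(AA^*/\operatorname{tr}AA^*)$.

**Estimation from samples.** We observe $n$ independent samples from an unknown distribution $p$ on $[d]$, and estimate $f(p)$.

We write $C_{\rm lin}(f,d,\varepsilon)$ and $C_{\rm cl}(f,d,\varepsilon)$ for the smallest $n$ that permits accuracy $\pm\varepsilon$ in these problems. The copy complexity is $C_{\rm q}(f,d,\varepsilon)$. Data processing gives $C_{\rm q}\ge C_{\rm cl}$ [AISW17].

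### 1.2 Organization

The rest of this section describes our results, techniques and related work. Section 2 defines stable properties, and Section 3 collects preliminaries. Section 4 proves the general theorem, and Section 5 applies it to Rényi entropy. Four technical lemmas are proved in the appendices.

### 1.3 Our Results

> For which properties are $n$ copies of a state as useful as $n$ linear measurements of its purification, and how large must $n$ be?

Call $f$ *$(\gamma,\delta)$-stable* if it changes by at most $\delta$ whenever, for every $r$, the sum of the $r$ largest eigenvalues changes by a factor between $e^{-\gamma}$ and $e^{\gamma}$. For spectra $p,q$, let $M_j(p)=\sum_i p_i^j$, and define
$$\Delta(p,q)=\sup_{j=1,2,\dots}|M_j(p)-M_j(q)|^{1/j},\qquad
m(f,d,\varepsilon)=\sup\Big\{\frac1{\Delta(p,q)}:\ |f(p)-f(q)|>2\varepsilon\Big\}.$$
An empty supremum is zero.

**Stable properties.** Theorem 1 shows that if $f$ is $(\gamma,\delta)$-stable and $\varepsilon>\delta$, then each of $C_{\rm q}$, $C_{\rm lin}$ and $C_{\rm cl}^2$ lies between
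$$m(f,d,\varepsilon+\delta)^2/L\qquad\text{and}\qquad L\,m(f,d,\varepsilon-\delta)^2,$$
where $L=\operatorname{poly}(\log d,1/\gamma)$ does not depend on $f$. Up to these losses, there are three consequences.

- Every copy bound for a stable property is a sketching bound, and conversely.
- The data processing bound improves to $C_{\rm q}\gtrsim C_{\rm cl}^2$. Not knowing the eigenbasis costs a square for *every* stable property.
- A single pair of spectra with close integral power sums always determines the complexity.

**Rényi entropy with few copies.** Fix $\alpha>1$, and write $\alpha=k+\beta$ with $k$ an integer and $0\le\beta<1$. Theorem 2 shows that the optimal error with $n\le d^2$ copies is
$$\frac{\log\Psi}{2(\alpha-1)}+O_\alpha(\log\log d),$$
with $\Psi$ as in Table 1.

| Number of copies | $\Psi$ |
|---|---|
| $d^{2-2/\alpha}\le n\le d^2$ | $(d/\sqrt n)^{\beta(1-\beta)}$ |
| $d^{2-2/k}\le n\le d^{2-2/\alpha}$ | $(d^{k}/n^{(k+1)/2})^{\beta}$ |
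| $1\le n\le d^{2-2/k}$ | $d^{\alpha-1}/n^{\alpha/2}$ |

*Table 1: The three regimes for estimating $S_\alpha$.*

At constant accuracy, the exponent of the copy complexity jumps at integral orders. The factor $\beta(1-\beta)$ shows that the leading term of the error is continuous in $\alpha$. For example, $d^{3/2}$ copies estimate $S_2$ and $S_3$ with vanishing error [AISW17]. For $S_{5/2}$, the optimal error is $\frac1{48}\log d+O(\log\log d)$.

**Remark 1.** Some stability assumption is necessary, since $C_{\rm lin}\le d^2$ always holds. For $\alpha<1/2$ and small constant $\varepsilon$, the classical lower bounds of [AOST17] make $C_{\rm q}(S_\alpha,d,\varepsilon)$ polynomially larger than $d^2$. We also make no claim about running time.

### 1.4 Our Techniques

For the upper bounds, we estimate $\det(I+t\rho)$ to small relative error at complex $t$ away from the negative axis. Both $n$ copies and $n$ linear measurements can do this for $|t|$ up to about $\sqrt n$. This gives the eigenvalues above $1/\sqrt n$ to small relative error, along with smoothed power sums of the rest. About $\sqrt n$ classical samples give a noisier version of the same information. A gluing lemma then perturbs any two spectra consistent with this information so that they become close in $\Delta$.

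For the lower bounds, we regard the acceptance probability of a test as a function of $A$. For copies and for sketches, its holomorphic derivatives of order $j$ have norm at most about $n^{j/2}$. By unitary invariance, a derivative along a cycle of matrix entries is a divided difference in the eigenvalues. We deduce that the effect of inserting one small eigenvalue is nearly a polynomial with small coefficients. A Poisson interpolation turns this into indistinguishability.

### 1.5 Related Work

#### 1.5.1 Symmetric Properties of Distributions

Valiant [Val08] characterized the testing of symmetric properties that are continuous in total variation. His idea of matching moments by a small perturbation is the model for our gluing lemma. Rényi entropies of order above one have no useful continuity of that kind, so our perturbation must preserve every Ky Fan norm.

Their classical sample complexity was studied in [AOST17]. Our classical estimator uses the sample splitting and local moments of [HJW18]. Describing minimax error by a modulus of continuity goes back to Donoho and Liu [DL91].

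#### 1.5.2 Properties of Mixed States

Quadratic gaps between copies and samples are known for particular problems [OW15, AISW17]. Nearly quadratic lower bounds for spectrum and entropy estimation were proved in [FOW26, Wan26]. The latter paper gives a general moment-matching method for lower bounds. Recent upper bounds cover the spectrum [PSTW26, BST26], von Neumann entropy [CGW26], and non-integral Rényi entropy [CW26].

For those particular problems at small error, these bounds are sharper than ours in their dependence on $\log d$ and $\varepsilon$. Our contribution is to give matching bounds for all stable properties, to relate the three models, and to settle the large-error regime of Table 1.

Variance bounds through matrix derivatives appear in [BST26]. Random dimension reduction of quantum states is studied in [LT26].

#### 1.5.3 Sketching Matrix Norms

Li, Nguyen and Woodruff [LNW14] estimated even Schatten norms from the two-sided Gaussian sketch that we use. Related unbiased estimators appear in [KV17], and matching lower bounds in [LW16]. The paper [LLWZ22] treats large approximation factors when $p$ is even or the factor is sufficiently large. Its rate corresponds to the last row of Table 1.

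Yang [Yan26] proved a $d^2/\operatorname{polylog}d$ lower bound for non-even $p$. His proof uses random rotations, Gaussian smoothing, and a bound on how much of a tensor a low-rank projection can see. The sketching half of Lemma 7 uses the same ingredients.

We are not aware of an earlier general comparison between sketching dimension and copy complexity.

## 2 Measurements and Property Estimation

### 2.1 Property Estimation

A *list* is a finite multiset of positive numbers. We write it in decreasing order and pad it with zeros when convenient. A *spectrum* is a list of at most $d$ entries with sum one, where $d\ge2$. For a nonempty list $x$, put $\bar x=x/M_1(x)$.

A *property* is a real function on spectra. An estimator must have error at most $\varepsilon$ with probability at least $2/3$ on every input. Copies may be measured jointly, and all three models allow arbitrary randomized post-processing. Logarithms are natural unless a base is shown.

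### 2.2 Stable Properties

Let $K_r(x)=x_1+\dots+x_r$, and define the *Ky Fan distance*
$$d_{KF}(x,y)=\max_{r\ge1}\Big|\log\frac{K_r(x)}{K_r(y)}\Big| .$$
Note that $d_{KF}(\bar x,\bar y)\le2d_{KF}(x,y)$.

**Definition 1.** A property $f$ is *$(\gamma,\delta)$-stable* if $d_{KF}(p,q)\le\gamma$ implies $|f(p)-f(q)|\le\delta$.

**Lemma 1.** *For $0<\gamma<1$, the following properties are $(\gamma,\delta)$-stable:*

1. *$\log\|\rho\|$ for any unitarily invariant norm, with $\delta=\gamma$;*
2. *$S_\alpha$ for $\alpha>1$, with $\delta=\alpha\gamma/(\alpha-1)$;*
3. *$S$, with $\delta=O(\gamma\log(d/\gamma))$.*

*Proof.* If $d_{KF}(p,q)\le\gamma$, then $e^\gamma q$ weakly majorizes $p$, and $e^\gamma p$ weakly majorizes $q$. Ky Fan's dominance theorem gives the first two claims.

For the third, take $\phi(u)=u\log(1+ud/\gamma)$. It is increasing and convex, and $\phi(e^\gamma u)\le e^{2\gamma}\phi(u)$. Hence $\sum_i\phi(p_i)$ and $\sum_i\phi(q_i)$ agree within a factor $e^{2\gamma}$. Finally, $\sum_i\phi(p_i)$ is within $\gamma$ of $\log(d/\gamma)-S(p)$, and likewise for $q$. ∎

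## 3 Preliminaries

The symbol $L$ denotes a quantity $(2\gamma^{-1}\log 2d)^c$, where the absolute constant $c$ may change between occurrences. Dividing $\gamma$ by a constant changes only $c$. In the proofs we therefore assume that $\gamma$ is below a small absolute constant, and that $f$ changes by at most $\delta$ over all the distances $O(\gamma)$ that arise. We fix
$$J=\lceil5\log_2 2d\rceil,\qquad R=32J^4/\gamma .$$
A *Gaussian matrix* has independent circular complex Gaussian entries of variance one. We write $s^{\underline j}=s(s-1)\cdots(s-j+1)$.

We identify a list with its counting measure. For a finite measure $\mu$ on a bounded part of $(0,\infty)$, put $N_\mu(u)=\mu((u,\infty))$. Then
$$M_j(\mu)=\int_0^\infty ju^{j-1}N_\mu(u)\,du,\qquad K_r(x)=\int_0^\infty\min\{r,N_x(u)\}\,du. \tag{1}$$
We call $\mu$ *$\kappa$-close* to a list $x$ if
$$(1-\kappa)N_x(e^\kappa u)\le N_\mu(u)\le(1+\kappa)N_x(e^{-\kappa}u)\qquad\text{for all }u>0 .$$

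**Lemma 2.**

1. *If $\Delta(x,y)\le\tau$, then $x$ and $y$ have the same entries above $\tau$.*
2. *If $x$ has at most $d$ entries and $r\le d$, then $K_r(x)\ge rM_1(x)/d$.*
3. *If a list $y$ is $\kappa$-close to $x$ and $\kappa\le1/2$, then $d_{KF}(x,y)\le3\kappa$.*
4. *Let $\mu$ be $\kappa$-close to $x$. Round $N_\mu$ to the nearest integer, with ties rounded down. The result is the counting function of a list that is $2\kappa$-close to $x$.*

*Proof.* For part 1, cancel the common entries. If any remain, $|M_j(x)-M_j(y)|^{1/j}$ tends to the largest of them. Part 2 holds because $x$ is sorted, and part 3 follows from (1). For part 4, rounding is monotone, and for an integer $a\ge0$ it sends $a\pm\kappa a$ to within $2\kappa a$ of $a$. ∎

## 4 Measuring Stable Properties

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $0<\gamma<1$, let $f$ be $(\gamma,\delta)$-stable, and put $L=(2\gamma^{-1}\log2d)^c$. Let $\mathcal C$ be any of $C_{\rm q}$, $C_{\rm lin}$ and $C_{\rm cl}^2$. Then*
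$$\frac{m(f,d,\varepsilon+\delta)^2}{L}\ \le\ \mathcal C(f,d,\varepsilon)\ \le\ L\,m(f,d,\varepsilon-\delta)^2 .$$
*The lower bound holds for $\varepsilon>0$, and the upper bound for $\varepsilon>\delta$.*

**Corollary 1.** *Under the same assumptions, any two $\mathcal C,\mathcal C'$ of these three quantities satisfy*
$$\mathcal C(f,d,\varepsilon+2\delta)\le L^2\,\mathcal C'(f,d,\varepsilon).$$
*In particular, if $f$ is the logarithm of a unitarily invariant norm and $0<\varepsilon<1$, then*
$$\mathcal C(f,d,2\varepsilon)\le\operatorname{poly}(\log d,1/\varepsilon)\,\mathcal C'(f,d,\varepsilon).$$

### 4.1 Achievability

A *cutoff at $\tau$* is a function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,\tau/4]$ and zero on $(\tau,\infty)$. Given a cutoff, let
$$T_j(x)=\sum_i\chi(x_i)(x_i/\tau)^j .$$
The following gluing lemma is proved in Appendix A.

**Lemma 3.** *Let $\chi$ be a cutoff at $\tau\ge1/d$. Let $x,x'$ be lists with at most $d$ entries and with sums in $[1/8,1]$. Suppose that:*

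*(a) for every $i$, either $\max\{x_i,x_i'\}\le\gamma\tau$, or both $|\log(x_i/x_i')|\le\gamma$ and $|\chi(x_i)-\chi(x_i')|\le\gamma$;*

*(b) $|T_j(x)-T_j(x')|\le R^{-j}T_j(x)+2R^j$ for $1\le j\le J$.*

*Then there are spectra $p,p'$ with*
$$d_{KF}(p,\bar x)=O(\gamma),\qquad d_{KF}(p',\bar x')=O(\gamma),\qquad \Delta(p,p')=O(R\tau/\gamma).$$
*If $\tau\le2/d$, we may take $p=p'$.*

Suppose that $\zeta\le\gamma$ and
$$|\chi(u)-\chi(v)|\le\gamma\quad\text{whenever}\quad|\log(u/v)|\le\zeta. \tag{2}$$
Put $z=\gamma\tau/2$. A *summary* of $x$ consists of numbers $\hat x_i>0$ and $\hat T_j\ge0$ with
$$\Big|\log\frac{\hat x_i}{\max\{x_i,z\}}\Big|\le\frac\zeta2\quad(i\le d),\qquad
\Big|\sqrt{\hat T_j}-\sqrt{T_j(x)}\Big|\le\frac12\quad(1\le j\le J).$$
Two lists with a common summary satisfy (a), by (2). They also satisfy (b), because
$$|T_j(x)-T_j(x')|\le2\sqrt{T_j(x)}+1\le R^{-j}T_j(x)+2R^j .$$

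**Lemma 4.** *Let $1/d\le\tau\le1$. In each model there are $\chi,\zeta$ satisfying (2), and an algorithm that outputs a summary of $x$ with probability at least $0.8$. The algorithm uses, respectively:*

- *$L/\tau^2$ copies of a state with spectrum $x$;*
- *$L/\tau^2$ linear measurements of $A$, where $\|A\|_F\le1$ and $AA^*$ has eigenvalues $x$;*
- *$L/\tau$ samples from a distribution with sorted probabilities $x$.*

> **Algorithm 1: Estimating a stable property.**
> 1. Compute a summary using Lemma 4.
> 2. Let $\mathcal X$ be the set of lists that admit this summary, have at most $d$ entries, and have sum in $[1/2,1]$.
> 3. Output the midpoint of the infimum and supremum of $f(\bar x)$ over $\mathcal X$. Output zero if $\mathcal X$ is empty.

#### 4.1.1 Proof of the upper bound using Lemmas 3 and 4

In the sketching model, $O(1)$ extra Gaussian measurements give a scalar $a$ with $\|aA\|_F^2\in[1/2,1]$, with probability $0.99$. The other measurements are independent of these and can be rescaled afterwards. So in every model, $\mathcal X$ contains the true list with probability at least $2/3$.

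Let $m=m(f,d,\varepsilon-\delta)$. If $m=0$, a constant estimator suffices. If $m=\infty$, there is nothing to prove. Otherwise $m\ge1$, since $\Delta\le1$ on spectra.

Write the conclusion of Lemma 3 as $\Delta\le L_1\tau$, and take
$$\tau=\max\{1/d,\ 1/(2L_1m)\}.$$
For any $x,x'\in\mathcal X$, the spectra given by Lemma 3 satisfy $\Delta(p,p')<1/m$. Hence $|f(p)-f(p')|\le2(\varepsilon-\delta)$, and stability gives $|f(\bar x)-f(\bar x')|\le2\varepsilon$. The midpoint therefore has error at most $\varepsilon$. Since $1/\tau\le2L_1m$, Lemma 4 gives the claimed cost. ∎

#### 4.1.2 Proof of Lemma 4

For copies and sketches we use the following lemma, proved in Appendix B.

**Lemma 5.** *Let $x$ be as in Lemma 4, let $Z(t)=\prod_i(1+tx_i)$, and let $B\ge2$ and $r\ge1$. Put*
$$\Omega=\{t:\ |t|\le r,\ |\arg t|\le\pi-\pi/(2B)\}.$$
*One can compute a random polynomial $\hat Z$ such that, for every $t\in\Omega$, the quantity $\mathbb E|\hat Z(t)/Z(t)-1|^2$ is:*

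- *at most $2B^2r^2/n$, using $\operatorname{Poi}(n)$ copies with $n\ge2B^2r^2$;*
- *$O(B^2r/s)$, using $s^2$ linear measurements with $s\ge200B^2r$.*

**Copies and sketches.** Let $H(t)=tZ'(t)/Z(t)$. For integers $1\le j\le b$, partial fractions give
$$W_{j,b}(u):=\sum_i\frac{(x_i/u)^j}{1+(x_i/u)^b}=-\frac1b\sum_{\omega^b=-1}\omega^j\,H\Big(\frac{-1}{\omega u}\Big). \tag{3}$$
Thus estimates of $H$ with error $0.1$ give estimates of $W_{j,b}$ with error $0.1$. We show that these produce a summary.

Let $B_0=J+\lceil\log_2(8/\gamma)\rceil$ and $\chi_0(u)=1/(1+(2u/\tau)^{B_0})$. Obtain $\chi$ by changing $\chi_0$ to one on $[0,\tau/4]$ and to zero on $(\tau,\infty)$. We have $|\chi-\chi_0|\le2^{-B_0}$ and $|u\chi_0'(u)|\le B_0/4$. So (2) holds with $\zeta=\gamma/B_0$. Moreover,
$$|T_j(x)-2^{-j}W_{j,B_0}(\tau/2)|\le d\,2^{-B_0}\le0.01\qquad(1\le j\le J).$$
We therefore obtain $\hat T_j\ge0$ within $1/4$ of $T_j(x)$, which suffices.

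Next let $\zeta'=\zeta/4$ and $B_1=\lceil\log(10d)/\zeta'\rceil$. Then
$$N_x(e^{\zeta'}u)-0.1\le W_{B_1,B_1}(u)\le N_x(e^{-\zeta'}u)+0.1 .$$
Rounding our estimate gives an integer $\hat N(u)$ between $N_x(e^{\zeta'}u)$ and $N_x(e^{-\zeta'}u)$. Compute it at the grid points $u=ze^{l\zeta'}\le1$, for $l=0,1,\dots$. Let $\hat x_i$ be the largest grid point with $\hat N(u)\ge i$, or $z$ if there is none. This is within a factor $e^{2\zeta'}$ of $\max\{x_i,z\}$, as required.

It remains to estimate $H$. Let $B=\max\{B_0,B_1\}$. Formula (3) is used at no more than $L$ points $t_0$, each with $|t_0|\le1/z$ and $|\arg t_0|\le\pi-\pi/B$. Apply Lemma 5 with $r=2/z$, and let $v$ be its error bound.

Put $\psi=\hat Z/Z-1$. The disc of radius $|t_0|/B$ about $t_0$ lies in $\Omega$, so Cauchy's formula gives $\mathbb E|t_0\psi'(t_0)|^2\le B^2v$. Also,
$$\frac{t_0\hat Z'(t_0)}{\hat Z(t_0)}-H(t_0)=\frac{t_0\psi'(t_0)}{1+\psi(t_0)} .$$
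By Markov's inequality, the error exceeds $0.1$ with probability $O(B^2v)$. Taking $n=L/\tau^2$, or $s=\lceil L/\tau\rceil$, allows a union bound over all the points. Capping the Poisson number of copies at $100$ times its mean adds at most $0.01$ to the failure probability.

**Samples.** Let $\lambda=100B_0^2$, $n=\lambda/\tau$, and $\chi_0(u)=\Pr(\operatorname{Poi}(nu)\le\lambda/2)$. Modify $\chi_0$ to a cutoff $\chi$ as before. Chernoff bounds give $|\chi-\chi_0|\le e^{-\lambda/12}$, and differentiation gives $|u\chi_0'(u)|\le\lambda$. So (2) holds with $\zeta=\gamma/(2\lambda)$.

Take two independent samples of size $\operatorname{Poi}(n)$, with counts $X_i$ and $Y_i$. Form
$$\sum_i\mathbf 1\{Y_i\le\lambda/2\}\,X_i^{\underline j}/\lambda^j .$$
Except with probability $de^{-\lambda/12}$, this is unchanged if we replace the indicator by one for $x_i\le\tau/4$ and by zero for $x_i>\tau$. The modified statistic has mean $T_j(x)$.

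For $X\sim\operatorname{Poi}(\mu)$,
$$\mathbb E(X^{\underline j})^2=\sum_l\binom jl^2l!\,\mu^{2j-l}\le\mu^j(\mu+j)^j .$$
So the modified statistic has variance at most $(1+j/\lambda)^jT_j(x)\le eT_j(x)$. Let $\hat T_j$ be the average of $200J$ repetitions. By Chebyshev's inequality, with probability at least $0.9$ we have $|\hat T_j-T_j(x)|\le\frac12\sqrt{T_j(x)}$ for all $j\le J$. This implies the required bound on the square roots.

Finally, take $O(\log d/(\zeta^2z))$ further samples. Sort the empirical frequencies, and raise those below $z$ to $z$. By Chernoff bounds, these are valid $\hat x_i$ with probability $0.99$. Cap the total sample size as before. ∎

### 4.2 Converse

Fix spectra $p,q$ with $|f(p)-f(q)|>2(\varepsilon+\delta)$. If $\Delta(p,q)\le\gamma/d$, then parts 1 and 2 of Lemma 2 give $d_{KF}(p,q)\le\gamma$, which contradicts stability. Therefore
$$\tau:=\max\{\Delta(p,q),\,4/d\}\le4\Delta(p,q)/\gamma .$$
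It suffices to show that an estimator needs $n\ge1/(L\tau^2)$ copies or linear measurements, or $n\ge1/(L\tau)$ samples. Certainly $n\ge1$. We may therefore assume that $1/\tau$, and hence $d$, exceeds any fixed power of $2\gamma^{-1}\log2d$.

**A test.** Accept when the estimate is within $\varepsilon+\delta$ of $f(p)$. For a list $x$ with at most $d$ entries, let $\Phi(x)$ be the acceptance probability in the following experiment.

- *Copies.* Draw $\operatorname{Poi}(100nM_1(x))$ copies of a state with spectrum $\bar x$ and a Haar random eigenbasis. Use the first $n$, and reject if there are too few.
- *Samples.* Do the same with samples from a uniformly random labeling of $\bar x$.
- *Sketches.* Use the input $U\operatorname{diag}(\sqrt x)V+\gamma G/d$, where $U,V$ are Haar unitaries and $G$ is Gaussian.

Set $\Phi=0$ on longer lists. For lists with at most $d$ entries, stability gives
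$$d_{KF}(x,p)=O(\gamma)\ \Rightarrow\ \Phi(x)\ge0.6,\qquad d_{KF}(x,q)=O(\gamma)\ \Rightarrow\ \Phi(x)\le0.4. \tag{4}$$
For sketches we also use that $\sqrt{K_r(AA^*)}$ is a norm of $A$, and that $\|G\|_{\rm op}\le3\sqrt d$ with probability $0.99$. On that event the noise changes this norm by at most $3\gamma\sqrt{r/d}$. By Lemma 2, this is a relative change of $O(\gamma)$.

The *floor* is the list of $D=\lceil\gamma d/8\rceil$ entries equal to $\gamma/d$. For a power series $P(u)=\sum_j P_ju^j$, let $\|P\|_\tau=\sum_j|P_j|\tau^j$. Define
$$\Lambda=\frac{10(J+1)^{3/2}\sqrt n}{\gamma},\qquad\Gamma=\frac{\Lambda\sqrt{8J}}{\gamma}.$$
Put $\theta=\Gamma\tau$ for copies and sketches, and $\theta=100n\tau$ for samples.

**Lemma 6.** *Suppose $\theta\le1/8$. Let $\xi$ be a list of at most $d-1$ entries that contains the floor. There is a power series $P$ with $P(0)=0$ and $\|P\|_\tau\le4\theta$ such that*
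$$|\Phi(\xi\cup\{u\})-\Phi(\xi)-P(u)|\le d^{-4}\qquad(0\le u\le\tau).$$

For copies and sketches, Lemma 6 rests on a derivative bound. Let $\partial^jF$ be the tensor of order-$j$ Wirtinger derivatives of $F$ in the entries of $A$, with $\bar A$ held fixed. We measure it in the Euclidean norm.

**Lemma 7.** *For copies and for sketches, $\Phi(x)=F(\operatorname{diag}\sqrt x)$ on lists of at most $d$ entries. Here $F:\mathbb C^{d\times d}\to[0,1]$ is smooth, satisfies $F(UAV)=F(A)$ for unitary $U,V$, and has*
$$\|\partial^jF(A)\|\le\Lambda^j\qquad\text{for all }A\text{ and }j\le J+1 .$$

Lemma 7 is proved in Appendix C, and Lemma 6 in Appendix D.

#### 4.2.1 Proof of the lower bound using Lemma 6

By Lemma 2, $p$ and $q$ share their $h\le1/\tau\le d/4$ entries above $\tau$. Let $Q=\lceil c_1\gamma^{-2}\log d\rceil\le d/4$, where $c_1$ is a large absolute constant. Put $r_0=h+Q\le d/2$.

Define a random list $X_p$ as the union of the floor, the entries $p_1,\dots,p_{r_0}$, and a Poisson process on $(0,\tau]$ of intensity
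$$\mu_p=(1-\gamma)\sum_{i>r_0,\ p_i>0}\delta_{p_i}.$$
Define $X_q$ and $\mu_q$ in the same way.

A Poisson process of total intensity at most $(1-\gamma)(d-r_0)$ has at most $d-r_0-D-1$ points, except with probability $d^{-5}$. Indeed, this threshold exceeds the mean by at least $\gamma d/4$.

For each $r>r_0$ with $p_r>0$, the number of entries of $X_p$ that come from $p_1,\dots,p_r$ is $(1\pm2\gamma)r$, again except with probability $d^{-5}$. The floor adds at most $\gamma K_r(p)$ to $K_r$. So with probability $1-O(d^{-4})$, the list $X_p$ has fewer than $d$ entries and $d_{KF}(X_p,p)=O(\gamma)$. The same holds for $q$, and (4) gives
$$\mathbb E\Phi(X_p)-\mathbb E\Phi(X_q)\ge0.15. \tag{5}$$

Suppose $\theta\le1/8$. Let $\xi$ consist of the floor, at most $r_0$ fixed entries, and a Poisson process of total intensity at most $(1-\gamma)(d-r_0)$. Averaging Lemma 6 shows that
$$g_\xi(u)=\mathbb E[\Phi(\xi\cup\{u\})-\Phi(\xi)]$$
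is within $d^{-3}$, on $[0,\tau]$, of a power series with no constant term and norm at most $4\theta$.

We now pass from $X_p$ to $X_q$ in three stages.

1. Remove $p_{h+1},\dots,p_{r_0}$ one at a time. The expectation of $\Phi$ changes by at most $Q(4\theta+d^{-3})$.
2. Move the intensity linearly from $\mu_p$ to $\mu_q$. Differentiating the Poisson probabilities shows that the expectation has derivative $\int g_\xi\,d(\mu_q-\mu_p)$. Since $\Delta(p,q)\le\tau$, we have $|M_j(\mu_p)-M_j(\mu_q)|\le(Q+1)\tau^j$ for all $j\ge1$. So the change is at most $4\theta(Q+1)+2d^{-2}$.
3. Insert $q_{h+1},\dots,q_{r_0}$, at the same cost as in the first stage.

The total change is at most $16Q\theta+3d^{-2}$. By (5), $\theta\ge1/(200Q)$. This inequality also holds if $\theta>1/8$. Substituting the definition of $\theta$ gives the required bound on $n$, and completes the proof of Theorem 1. ∎

## 5 Measuring $S_\alpha(\rho)$ with Few Copies

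Let $\alpha=k+\beta>1$, where $k=\lfloor\alpha\rfloor$. For $1\le X\le d$, define
$$\Psi(X)=\max\big\{X^{\beta(1-\beta)},\ (X^{k+1}/d)^\beta,\ X^\alpha/d\big\}.$$

**Theorem 2.** *Let $d\ge16$ and $1\le n\le d^2$. The infimum of the errors $\varepsilon$ for which $n$ copies suffice to estimate $S_\alpha$ is*
$$\frac{\log\Psi(d/\sqrt n)}{2(\alpha-1)}+O_\alpha(\log\log d).$$
*The same holds for $n$ linear measurements, and for $\lfloor\sqrt n\rfloor$ classical samples.*

In this section $\gamma$ is a small absolute constant, so $L=\operatorname{polylog}d$. Extend $\Psi$ to be constant on $(0,1]$ and on $[d,\infty)$. Then $\Psi$ is nondecreasing, and
$$\Psi(1)=1,\qquad\Psi(aX)\le a^\alpha\Psi(X)\quad(a\ge1). \tag{6}$$
Let $\omega(\tau)=\sup\{|S_\alpha(p)-S_\alpha(q)|:\Delta(p,q)\le\tau\}$.

**Lemma 8.** *For all $\tau>0$, $(\alpha-1)\,\omega(\tau)=\log\Psi(d\tau)+O_\alpha(\log\log d)$.*

*Proof of Theorem 2.* By Lemma 1, Theorem 1 applies with $\delta=O_\alpha(1)$. It gives $\mathcal C\le n$ when $2(\varepsilon-\delta)>\omega(\sqrt{L/n})$. It gives $\mathcal C\ge4n$ when $2(\varepsilon+\delta)<\omega(1/(2\sqrt{Ln}))$. Now apply Lemma 8 and (6). ∎

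*Proof of Lemma 8.* Since $\omega$ is nondecreasing and $\Delta\le1$, it suffices to treat $1/d\le\tau\le1$. Put $X=d\tau$ and
$$c_j=\max\{1,\ X^{j-\alpha},\ X^j/d\}.$$
This sequence is log-convex, and $c_1=1$. Comparing $X$ with $d^{1/\alpha}$ and $d^{1/k}$ shows that $\Psi(X)=c_k^{1-\beta}c_{k+1}^\beta$.

**Upper bound.** Suppose $\Delta(p,q)\le\tau$. Put
$$V=d^{\alpha-1}M_\alpha(q)\ge1,\qquad t_s(p)=d^{s-1}\sum_{p_i\le\tau}p_i^s .$$
Jensen's inequality gives $t_k(q)\le V^{(k-1)/(\alpha-1)}\le V$. Also $t_{k+1}(q)\le X^{1-\beta}V$.

The entries above $\tau$ agree, so $t_j(p)\le t_j(q)+X^j/d$ for integers $j\ge1$. Thus $t_j(p)\le2Vc_j$ for $j=k,k+1$. Hölder's inequality gives $t_\alpha(p)\le2V\Psi(X)$. Adding the common entries, we obtain $M_\alpha(p)\le3\Psi(X)M_\alpha(q)$.

**Lower bound.** Let $y=c_{k+1}/c_k\in[1,X]$ and $w=c_k/y^k$. Log-convexity gives $wy^j\le c_j$ for all integers $j\ge1$. In particular, $w\le wy\le1$. We also have $wd\ge1$ and $wy^\alpha=\Psi(X)$.

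Let $x$ consist of $\lfloor d/4\rfloor$ entries $1/d$ and $\lfloor dX^{-\alpha}/4\rfloor$ entries $\tau$. Then
$$M_\alpha(x)=\Theta(d^{1-\alpha}),\qquad d^{1-j}c_j\le8\,(M_j(x)+\tau^j).$$
Form $x'$ by adding $\lceil wd/4\rceil\le wd$ entries equal to $y/(8Rd)$. Both lists have at most $d$ entries and sums in $[1/8,1]$. For every integer $j\ge1$,
$$0\le M_j(x')-M_j(x)\le(8R)^{-j}d^{1-j}c_j\le R^{-j}(M_j(x)+\tau^j).$$
On the other hand,
$$M_\alpha(x')\ge\tfrac14(8R)^{-\alpha}\,d^{1-\alpha}\,\Psi(X).$$

All entries are at most $\tau$, so Lemma 3 applies with any cutoff at $\tau/\gamma$. Together with Lemma 1, it gives
$$(\alpha-1)\,\omega(L\tau)\ge\log\Psi(d\tau)-O_\alpha(\log\log d).$$
If $\tau\ge L/d$, apply this at $\tau/L$ and use (6). If $\tau<L/d$, then $\log\Psi(d\tau)=O_\alpha(\log\log d)$ by (6), and the lower bound is trivial. ∎

## A Proof of Lemma 3

If $\tau\le2/d$, then (a) gives $x_i\le e^\gamma x_i'+2\gamma/d$, and the same with $x,x'$ exchanged. Lemma 2 gives $d_{KF}(x,x')=O(\gamma)$, so we take $p=p'=\bar x$.

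If $\tau>2/d$ and $R\tau\ge\gamma$, take $p=\bar x$ and $p'=\bar x'$, since $\Delta\le1$. Assume from now on that $\tau>2/d$ and $R\tau<\gamma$.

**Step 1: a correction polynomial.** By (b), for $1\le j\le J$ we can write
$$T_j(x')=(1+a_j)T_j(x)+b_j,\qquad|a_j|\le R^{-j},\quad|b_j|\le2R^j .$$
Define a linear functional on polynomials of degree at most $J$ by $\mathcal L(1)=0$ and $\mathcal L(v^j)=a_j\big(1+\frac\gamma{j+1}\big)$.

The shifted Legendre polynomials $P_l$ are orthogonal on $[0,1]$, with $|P_l|\le1$ and $\int_0^1P_l^2=1/(2l+1)$. For $l\le J$, the coefficient of $v^j$ in $P_l$ has modulus $\binom lj\binom{l+j}j\le(2J^2)^j$. Hence $|\mathcal L(P_l)|\le8J^2/R$.

It follows that $\kappa=\sum_{l\le J}(2l+1)\mathcal L(P_l)P_l$ satisfies
$$|\kappa|\le\gamma\ \text{ on }[0,1],\qquad\int_0^1v^j\kappa(v)\,dv=a_j\Big(1+\frac\gamma{j+1}\Big)\quad(1\le j\le J).$$

**Step 2: matching the moments.** For a measure $\nu$ and a function $g\ge0$ on $(0,1]$, let $\nu*g$ be the image of $\nu(du)\,g(v)\,dv$ under $(u,v)\mapsto uv$. Summing over nonzero entries, put
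$$\nu=\sum_i\chi(x_i)\delta_{x_i},\qquad\nu'=\sum_i\chi(x_i')\delta_{x_i'},\qquad\nu_0=\sum_i(1-\chi(x_i))\delta_{x_i}.$$
Define the positive measures
$$\mu=\nu_0+\nu+\nu*(\gamma+\kappa),\qquad\mu'=\nu_0+\nu'+\nu'*\gamma .$$

For $j\le J$, Step 1 gives $M_j(\mu')-M_j(\mu)=\big(1+\frac\gamma{j+1}\big)b_j\tau^j$. For $j>J$, the difference is at most $2d\tau^j\le(2\tau)^j$ in modulus. So for all $j\ge1$,
$$|M_j(\mu)-M_j(\mu')|\le4(R\tau)^j .$$

We have $\nu_0+\nu=x$. By (a), the measure $\nu_0+\nu'$ replaces each entry of $x'$ by a mass $1\pm\gamma$ located within a factor $e^\gamma$ of that entry. The convolution terms add at most $2\gamma N_\nu$ and $\gamma N_{\nu'}$ to the counting functions. Therefore $\mu$ and $\mu'$ are $3\gamma$-close to $x$ and $x'$ respectively. Both agree with $x$ above $\tau$, where $x$ has $h\le d/2$ entries.

**Step 3: rounding.** Multiply both measures by $1-6\gamma$ on $(0,\tau]$. Each then has total mass at most
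$$h+(1-6\gamma)\big((1+3\gamma)d-h\big)\le d .$$
Round them as in Lemma 2. We obtain lists $y,y'$ with at most $d$ entries, at Ky Fan distance $O(\gamma)$ from $x,x'$.

The counting functions change by at most $1/2$, and only below $\tau$. So $y$ and $y'$ agree above $\tau$, and (1) gives $|M_j(y)-M_j(y')|\le5(R\tau)^j$.

**Step 4: normalizing.** The two sums differ by some $s\le5R\tau\le5\gamma$. Subtract a total of $s$ from the heavier list, starting with its smallest entries. Only entries at most $\tau$ are affected, so $M_j$ changes by at most $j\tau^{j-1}s\le5(R\tau)^j$. Each $K_r$ becomes $\min\{K_r,M_1-s\}$, which is a relative change of $O(\gamma)$.

The two lists now have the same sum, which is bounded below by an absolute constant. Their $\Delta$-distance is at most $10R\tau$. Dividing by the common sum gives $p$ and $p'$. ∎

## B Proof of Lemma 5

Let $e_j$ of a matrix denote the $j$th elementary symmetric polynomial of its eigenvalues. The principal minors of a Gaussian matrix $G$ are orthogonal in $L^2$, and a minor of size $l$ has second moment $l!$. Hence
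$$\mathbb E\,|\det(\operatorname{diag}(c)+G\operatorname{diag}(b))|^2=\sum_I|I|!\prod_{i\in I}|b_i|^2\prod_{i\notin I}|c_i|^2. \tag{7}$$
We combine this with $l!\,e_l(v)\le(\sum_iv_i)^l$ for nonnegative $v$.

For $t\in\Omega$ and $u\ge0$, we have $|1+tu|\ge\sin(\pi/(2B))\ge1/B$. Both estimators below have unitarily invariant laws, so we analyze them with $A=\operatorname{diag}\sqrt x$.

**Copies.** Let $P^-_{i_1,\dots,i_j}$ be the projection that antisymmetrizes the indicated copies. Put
$$\hat Z(t)=\sum_{j=0}^d(t/n)^j\sum_{i_1,\dots,i_j\text{ distinct}}P^-_{i_1,\dots,i_j}.$$
The coefficients are Hermitian and central in the group algebra of the symmetric group. Weak Schur sampling therefore measures all of them at once. They are linear combinations of the $p^\#$ polynomials used in [AISW17]. Since $\operatorname{tr}(P^-\rho^{\otimes j})=e_j(\rho)$ and the number of copies is $\operatorname{Poi}(n)$, we have $\mathbb E\hat Z=Z$.

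To compute the second moment, purify the copies. Represent symmetric tensors as holomorphic functions of $W\in\mathbb C^{d\times d}$, with the standard Gaussian $L^2$ norm (the Bargmann representation). For observables that preserve the number of copies, the input is then the unit vector
$$c(W)=\exp\Big(\sqrt n\sum_{a,b}A_{ab}W_{ab}-\frac n2\Big).$$

Let $O$ be an operator on $j$ copies. Its sum over distinct $j$-tuples acts as $\sum O_{\mathbf e,\mathbf f}\,W_{e_1}\cdots W_{e_j}\,\partial_{f_1}\cdots\partial_{f_j}$. For $O=P^-$, this multiplies $c$ by $n^{j/2}e_j(AW^{\mathsf T})$. Thus $\hat Z(t)$ multiplies $c$ by $\det(I+tAW^{\mathsf T}/\sqrt n)$.

The Gaussian measure weighted by $|c|^2$ is the law of $\sqrt n\bar A+G$. Taking a transpose and applying (7),
$$\mathbb E|\hat Z(t)|^2=\mathbb E\,\big|\det(I+t\rho+tGA/\sqrt n)\big|^2\le|Z(t)|^2\sum_{l\ge0}\Big(\frac{B^2r^2}{n}\Big)^l .$$
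Subtracting $|Z(t)|^2$ proves the first claim.

**Sketches.** Observe $Y=G_1AG_2$, where $G_1$ and $G_2$ are independent Gaussian matrices of sizes $s\times d$ and $d\times s$. Put
$$\hat Z(t)=\sum_{j\le s/2}\frac{t^j\,e_j(YY^*)}{(s^{\underline j})^2}.$$

Write $G_1^*G_1=\sum_{a\le s}\xi_a$ and $G_2G_2^*=\sum_{a\le s}\xi_a'$ as sums of independent Gaussian outer products. The entries of each $\xi_a-I$ and $\xi'_a-I$ are centered and orthonormal in $L^2$.

Consider polynomials $P(X,X')$ of degree at most $s/2$ in each of two matrices. Define $\widehat P$ linearly, by the following rule for a product of affine factors in $X$ and in $X'$. Evaluate the factors at distinct $\xi_a$ and distinct $\xi'_b$ respectively, and average over the choices of indices.

The monomials $(X-I)^\mu(X'-I)^\nu$, for multi-indices $\mu,\nu$, are mapped to orthogonal random variables. Their second moments are
$$\frac{\mu!\,\nu!}{s^{\underline{|\mu|}}\,s^{\underline{|\nu|}}}\le\mu!\,\nu!\,(2/s)^{|\mu|+|\nu|}.$$
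Therefore, with $\sigma^2=2/s$ and independent Gaussian $G,G'$,
$$\mathbb E|\widehat P|^2\le\|P\|^2:=\mathbb E\,|P(I+\sigma G,\,I+\sigma G')|^2. \tag{8}$$

Let
$$P_t(X,X')=\det(I+tXAX'A)=\sum_jt^je_j(XAX'A),$$
and let $P_t^>$ be the part with $j>s/2$. Each $e_j(XAX'A)$ is affine along rank-one directions in $X$, and likewise in $X'$. So terms with a repeated index cancel in $e_j(YY^*)$, and $\hat Z(t)$ is the image of $P_t-P_t^>$. By (8),
$$\big(\mathbb E|\hat Z(t)-Z(t)|^2\big)^{1/2}\le\|P_t-Z(t)\|+\|P_t^>\|. \tag{9}$$

Let $w$ be the principal square root of $t$. Then
$$P_t=\det\big(I+(X\oplus X')M\big),\qquad M=w\begin{pmatrix}0&A\\-A&0\end{pmatrix}.$$
The matrix $M$ is normal. Its eigenvalues $m_1,\dots,m_{2d}$ are the pairs $\pm\mathrm iw\sqrt{x_i}$, so $\sum_i|m_i|^2\le2|t|$.

Complete $G\oplus G'$ to a full Gaussian matrix. Averaging a polynomial over the new entries sets them to zero, so this can only increase the second moment. Diagonalizing $M$ and applying (7) gives
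$$\|P_t\|^2\le\sum_{I\subseteq[2d]}|I|!\,\sigma^{2|I|}\prod_{i\in I}|m_i|^2\prod_{i\notin I}|1+m_i|^2. \tag{10}$$

For $t\in\Omega$, we have $|1+m_i|\ge\sin(\pi/(4B))\ge1/(2B)$. The Gaussian mean of $P_t$ is $Z(t)$, so (10) gives
$$\|P_t-Z(t)\|^2\le|Z(t)|^2\sum_{l\ge1}\Big(\frac{16B^2r}{s}\Big)^l\le\frac{32B^2r}{s}|Z(t)|^2 .$$

To bound the truncated part, take any $t$ with $|t|=s/16$. In the last product of (10), a complete pair contributes $|1+tx_i|^2\le e^{2|t|x_i}$. There are at most $|I|$ incomplete pairs, and each contributes at most $2e^{2|t|x_i}$. Hence
$$\|P_t\|^2\le e^{s/8}\sum_{l\ge0}(8|t|/s)^l=2e^{s/8}.$$
By Cauchy's estimate, the coefficient of $t^j$ has norm at most $\sqrt2\,e^{s/16}(16/s)^j$. On $\Omega$ we have $|t|\le s/(16e^2)$, so $\|P_t^>\|\le2e^{-15s/16}$ there.

Finally, integrating the derivative of $\log(1+tu)$ in $u$ gives $|Z(t)|\ge e^{-B|t|}\ge e^{-s/16}$ on $\Omega$. Substituting these bounds in (9) proves the second claim. ∎

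## C Proof of Lemma 7

**Copies.** Put $N=100n$, and regard $A$ as a vector. Inner products are linear in the second argument. The acceptance probability is
$$F(A)=e^{-N\|A\|_F^2}\langle e(A),E\,e(A)\rangle,\qquad e(A)=\bigoplus_{l\ge0}\frac{N^{l/2}}{\sqrt{l!}}A^{\otimes l},$$
where $0\le E\le I$ is the test averaged over unitaries. This function is smooth and has the required invariance.

Fix $A$, and put
$$v(W)=e^{-N\|A\|_F^2/2-N\langle A,W\rangle}\,e(A+W).$$
The holomorphic derivatives of $F$ at $A$ are those of $\langle Ev(0),v(W)\rangle$ at $W=0$. A direct calculation gives
$$\langle v(W'),v(W)\rangle=e^{N\langle W',W\rangle}=\langle e(W'),e(W)\rangle .$$
So $e(W)\mapsto v(W)$ extends to an isometry. Consequently $\langle Ev(0),v(W)\rangle=\langle b,e(W)\rangle$ for some vector $b$ of norm at most one. Taking the part of degree $j$ gives $\|\partial^jF(A)\|^2\le j!\,N^j\le\Lambda^{2j}$.

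**Sketches.** By averaging, it suffices to fix the linear map. The acceptance probability on input $A$ is then $\phi(\Pi A)$, where $\Pi$ is an orthogonal projection of rank at most $n$ on $\mathbb C^{d\times d}$ and $0\le\phi\le1$. Set
$$F(A)=\mathbb E\,\phi\big(\Pi(UAV+\gamma G/d)\big).$$
Gaussian convolution makes $F$ smooth, and $F$ is invariant by construction.

Let $\Pi'$ be the conjugate of $\Pi$ by the unitary map $A\mapsto UAV$. Differentiating the Gaussian density holomorphically in its mean gives
$$\partial^jF(A)=(d/\gamma)^j\,\mathbb E\big[\tilde\phi\cdot\overline{(\Pi'G)}^{\otimes j}\big]$$
for a random variable $\tilde\phi\in[0,1]$, with $G$ independent of $\Pi'$. For a symmetric unit tensor $T$, the Cauchy–Schwarz inequality now gives
$$|\partial^jF(A)[T]|^2\le(d/\gamma)^{2j}\,j!\,\big\langle T,\ \mathbb E[\Pi'^{\otimes j}]\,T\big\rangle .$$

The positive operator $\mathbb E[\Pi'^{\otimes j}]$ has trace at most $n^j$ and commutes with $U(d)\times U(d)$. Its top eigenspace therefore contains a tensor product of two irreducible representations of $U(d)$, each indexed by a partition of $j$. By the hook-content formula, each has dimension at least $(d/2)^j/j!$, since $j\le d/2$.

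The top eigenvalue is thus at most $n^j(j!)^2(2/d)^{2j}$. Hence
$$\|\partial^jF(A)\|^2\le(4j^3n/\gamma^2)^j\le\Lambda^{2j}.\qquad∎$$

## D Proof of Lemma 6

**Samples.** Put $N=100n$. Conditioning on the count of the new symbol gives
$$\Phi(\xi\cup\{u\})=e^{-Nu}\sum_{l\ge0}a_l\frac{(Nu)^l}{l!},\qquad0\le a_l\le1 .$$
The constant term is $\Phi(\xi)$. The rest has norm at most $e^{2N\tau}-1\le4\theta$.

**Copies and sketches.** We use only Lemma 7.

*Step 1: derivatives along cycles.* For a cycle $C=(i_1,\dots,i_l)$ of distinct indices, define
$$\partial_C=\frac{\partial^l}{\partial A_{i_1i_2}\cdots\partial A_{i_li_1}},\qquad
\mathcal D_C=\sum_{a\in C}\frac1{\prod_{b\in C\setminus\{a\}}(x_a-x_b)}\,\frac{\partial}{\partial x_a}.$$
We claim that, for disjoint cycles and distinct positive $x_i$,
$$\partial_{C_1}\cdots\partial_{C_r}F(\operatorname{diag}\sqrt x)=\Big(\prod_{i\in C_1\cup\dots\cup C_r}\sqrt{x_i}\Big)\,\mathcal D_{C_1}\cdots\mathcal D_{C_r}\Phi(x). \tag{11}$$

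To see this, restrict $F$ to block-diagonal perturbations, with one block for each cycle. Locally, $F$ is a smooth function of the coefficients of the characteristic polynomials of the blocks of $AA^*$. Perturb the entries along $C$ by $t_1,\dots,t_l$, holding $\bar A$ fixed. The characteristic polynomial of that block becomes
$$\prod_{a\in C}(z-x_a)-t_1\cdots t_l\prod_{a\in C}\sqrt{x_a}.$$
In the chain rule, only the derivative along a complete cycle survives, and it acts only on the constant coefficient. At $s=0$, the root $x_a$ of $\prod_{b\in C}(z-x_b)-s$ moves at speed $1/\prod_{b\ne a}(x_a-x_b)$. This proves (11).

*Step 2: a differential equation.* Let $y=\gamma/d\le\tau$. Let $A_u$ be diagonal, with entry $\sqrt u$ at index $0$, followed by the square roots of the entries of $\xi$ and then zeros.

Take a sequence $\mathbf b=(b_1,\dots,b_r)$ of positive integers with sum $|\mathbf b|\le J$. Choose disjoint cycles $C_1,\dots,C_r$ of these lengths among the $D\ge J$ floor indices. Put
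$$\psi_{\mathbf b}(u)=y^{-|\mathbf b|/2}\,\partial_{C_1}\cdots\partial_{C_r}F(A_u).$$
In particular, $\psi_\emptyset(u)=\Phi(\xi\cup\{u\})$.

For $0\le c\le J-|\mathbf b|$, let $C$ be a further disjoint cycle through the index $0$ and $c$ floor indices. For $u>0$, put
$$\varrho_{\mathbf b,c}(u)=u^{-1/2}\,y^{-(|\mathbf b|+c)/2}\,\partial_{C_1}\cdots\partial_{C_r}\partial_CF(A_u).$$

By permutation invariance, these functions do not depend on the choice of floor indices. A derivative that uses $j\le J$ floor indices therefore occurs at least $\binom Dj\ge(D/J)^j$ times in the corresponding derivative tensor. Since $Dy\ge\gamma^2/8$, Lemma 7 gives
$$|\psi_{\mathbf b}(u)|\le\Gamma^{|\mathbf b|},\qquad|\varrho_{\mathbf b,c}(u)|\le\Lambda u^{-1/2}\,\Gamma^{|\mathbf b|+c}. \tag{12}$$

Divided differences satisfy the recurrence
$$\mathcal D_{(0,1,\dots,c-1)}=\mathcal D_{(1,\dots,c)}+(x_0-x_c)\,\mathcal D_{(0,1,\dots,c)}.$$
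Combine this with (11) at distinct positive eigenvalues, and pass to the limit using the smoothness of $F$. We obtain
$$\varrho_{\mathbf b,0}=\psi_{\mathbf b}',\qquad \varrho_{\mathbf b,c-1}=\psi_{(\mathbf b,c)}+(u-y)\varrho_{\mathbf b,c}.$$
With $l=J-|\mathbf b|$, iteration gives
$$\psi_{\mathbf b}'(u)=\sum_{c=1}^{l}(u-y)^{c-1}\psi_{(\mathbf b,c)}(u)+(u-y)^l\varrho_{\mathbf b,l}(u). \tag{13}$$

*Step 3: polynomial approximation.* We construct polynomials $P_{\mathbf b}$ with $P_{\mathbf b}(0)=0$ such that, for $u\in[0,\tau]$,
$$\|P_{\mathbf b}\|_\tau\le4\theta\,\Gamma^{|\mathbf b|},\qquad
|\psi_{\mathbf b}(u)-\psi_{\mathbf b}(0)-P_{\mathbf b}(u)|\le d\,(3\theta)^l\,\Gamma^{|\mathbf b|}. \tag{14}$$
We use induction on $l=J-|\mathbf b|$. For $l=0$, take $P_{\mathbf b}=0$ and use (12). For $l\ge1$, take
$$P_{\mathbf b}(u)=\sum_{c=1}^l\int_0^u(v-y)^{c-1}\big(\psi_{(\mathbf b,c)}(0)+P_{(\mathbf b,c)}(v)\big)\,dv .$$

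The norm $\|\cdot\|_\tau$ is submultiplicative, and integration multiplies it by at most $\tau$. Since $\Gamma\tau=\theta\le1/8$,
$$\|P_{\mathbf b}\|_\tau\le\sum_{c\ge1}\tau(2\tau)^{c-1}(1+4\theta)\,\Gamma^{|\mathbf b|+c}\le2\theta\,\Gamma^{|\mathbf b|}.$$
By (12), (13) and $|v-y|\le\tau$, the approximation error is at most
$$\sum_{c=1}^l\tau^c\,d\,(3\theta)^{l-c}\,\Gamma^{|\mathbf b|+c}+2\Lambda\sqrt\tau\,\theta^l\,\Gamma^{|\mathbf b|}
\le\Big(\frac d2+2\Lambda\sqrt\tau\Big)(3\theta)^l\,\Gamma^{|\mathbf b|}.$$
We have $\Lambda\le\Gamma\le1/(8\tau)$ and $\tau\ge4/d$, so $2\Lambda\sqrt\tau\le d/2$. This proves (14).

Finally, take $\mathbf b=\emptyset$. The error is at most $d(3/8)^J\le d^{-4}$, which proves the lemma. ∎
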